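\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{Short Proofs for Noisy Feature Mixup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main results of Lim, Erichson, Utrera, Xu and Mahoney on Noisy Feature Mixup (NFM): the second-order expansion of the NFM loss, and its comparison with an adversarial loss. The expansion comes from a single bias--variance identity. The comparison comes from the observation that mixing and attacking shrink the margin by the same factor. The proofs need derivatives only at the training points, cover vector-valued outputs, and give an attack radius at least as large as the original one. Each original statement leaves one necessary condition implicit. We identify both conditions and show by example that they cannot be omitted.
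\end{abstract}

\section{Introduction}

Training on randomly perturbed data is a common way to regularize a model. The perturbation may be independent noise \cite{bishop}, or it may be an interpolation toward another example, taken at the input (mixup \cite{mixup}) or at a hidden layer (manifold mixup \cite{manifold}). Noisy Feature Mixup (NFM), due to Lim et al.\ \cite{nfm}, applies both kinds of perturbation at once.

The main theorem of \cite{nfm} expands the NFM loss, for small perturbations, into the standard loss and seven regularizers built from Jacobians and Hessians. A second theorem deduces that the NFM loss dominates a regularized adversarial loss. The original proofs differentiate the loss twice along the perturbation path and multiply out the resulting four-term vectors. They then expand the adversarial loss as well, and compare the two expansions order by order.

In this paper, we prove both theorems without these computations.

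\paragraph{Contributions.}
\begin{itemize}
\item We obtain all seven regularizers from the formula for the mean of a quadratic function. No derivative along the path is taken, and no cross term between mixing and noise appears (see Theorem \ref{thm1}).
\item We control the remainder by dominated convergence. The expansion of \cite{nfm} holds exactly when an explicit nonnegative tail term is negligible. This is so in the usual settings, but it does not follow from differentiability alone.
\item We prove the adversarial bound by comparing both of its sides with the loss of a shrunken logit. This removes the order-by-order comparison and the convexity step over layers, and it gives a radius that does not depend on the layer (see Theorem \ref{thm2}).
\end{itemize}

The proofs are in the Supplementary Material ({\bf SM}). They use no result from \cite{nfm} or from the rest of the mixup literature.

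\medskip
\noindent{\bf Notation.} We write $[n]:=\{1,\dots,n\}$, $s_+:=\max\{s,0\}$ and $\langle A,B\rangle:=\operatorname{tr}(A^TB)$. The norm $\|\cdot\|$ is Euclidean, $\odot$ is the entrywise product, and $v^c$ is the $c$th entry of $v$. Asymptotic notation refers to $\epsilon\downarrow0$, with the data and the network fixed, unless another limit is indicated.

\section{Related Work}

\noindent{\bf Regularization.} Averaging a quadratic approximation of the loss over input noise is a classical idea \cite{bishop}. Grandvalet et al.\ \cite{grandvalet} showed that its accuracy depends on global properties of the network. For mixup without noise, the expansion studied here is Lemma 3.1 of Zhang et al.\ \cite{zhang}. It was extended to NFM in \cite{nfm}, and to other schemes and higher orders in \cite{noisymix,park,mixupe}. Our first proof is closest to the work of Carratino et al.\ \cite{carratino}, who average a quadratic surrogate of the mixup loss using the covariance of the perturbation. They expand about a different point, and their theorem concerns the surrogate itself. The symmetry that removes label mixing (Lemma \ref{lem1}) is due to Husz\'ar \cite{huszar} and Archambault et al.\ \cite{dat}, and we use it in the form given in \cite{dat}. Our treatment of the remainder is the one familiar from the expansion of characteristic functions in the central limit theorem.

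\medskip
\noindent{\bf Robustness.} Bounds of adversarial losses by mixup losses appear in \cite{lamb,zhang,nfm,noisymix,park}. The proofs we know match two Taylor expansions. Ours combines two known facts instead: mixup contracts the data toward their mean \cite{carratino}, and a norm-bounded attack on a linear classifier shifts its margin \cite{goodfellow}. We have not seen them combined to prove this bound.

\section{Noisy Feature Mixup}

We recall the setting of \cite{nfm}. The training data are $(x_i,y_i)\in\RR^d\times\RR^K$, $i\in[n]$. For each $k$ in a finite set $\mathcal S$ of layers, the network $f:\RR^d\to\RR^K$ factors as $f=f_k\circ g_k$, with $f_k:\RR^{d_k}\to\RR^K$. Layer $0$ is the input, so $f_0=f$. The loss has the form $l(u,y)=h(u)-y^Tu$, with $l(\cdot,y_i)\ge0$ for every $i$. All maps are Borel measurable. We set
\[
u_i:=f(x_i),\qquad z_i:=g_k(x_i),\qquad \ell_i(z):=l(f_k(z),y_i),\qquad L_n^{std}:=\frac1n\sum_{i=1}^n l(u_i,y_i),
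\]
and usually suppress the dependence on $k$.

At layer $k$, NFM generates an example as follows, with all draws independent.
\begin{enumerate}
\item Draw $I,J$ uniformly from $[n]$, and draw $\lambda\sim Beta(\alpha,\beta)$.
\item Form the feature $m=\lambda z_I+(1-\lambda)z_J$ and the label $\tilde y=\lambda y_I+(1-\lambda)y_J$.
\item Draw $\xi^{add},\xi^{mult}\in\RR^{d_k}$, which have mean zero and finite second moments. Replace $m$ by $m+N(m)$, where
\[
N(z):=\sigma_{add}\,\xi^{add}+\sigma_{mult}\,\xi^{mult}\odot z,\qquad \sigma_{add},\sigma_{mult}\ge0.
\]
\end{enumerate}
The loss at layer $k$ is $L_n^{NFM(k)}:=\EE\, l(f_k(m+N(m)),\tilde y)\in[0,\infty]$. The NFM loss is its average over a random layer $k\in\mathcal S$, and we denote such averages by $\EE_k$.

\section{Theory}

Subsection \ref{sec_erm} introduces the small parameter. Subsection \ref{sec_reg} states the expansion, and Subsection \ref{sec_rob} states the adversarial bound.

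\subsection{NFM as Perturbed Empirical Risk Minimization}\label{sec_erm}

Let $\tilde{\mathcal D}_\lambda:=\frac{\alpha}{\alpha+\beta}Beta(\alpha+1,\beta)+\frac{\beta}{\alpha+\beta}Beta(\beta+1,\alpha)$. Let $t$ be independent of the other draws, with $1-t\sim\tilde{\mathcal D}_\lambda$, and put $\tau:=\EE t$. For $0<\epsilon\le1$, define
\begin{equation}\label{family}
m_\epsilon:=z_I+\epsilon t(z_J-z_I),\qquad Z_\epsilon:=m_\epsilon+\epsilon N(m_\epsilon),\qquad L_n^{NFM(k)}(\epsilon):=\EE\,\ell_I(Z_\epsilon),
\end{equation}
and $L_n^{NFM}(\epsilon):=\EE_kL_n^{NFM(k)}(\epsilon)$. This is the rescaled loss that is expanded in \cite{nfm} (see Lemma 2 in its supplement). At $\epsilon=1$ it is the training loss.

\begin{lem}\label{lem1}
$L_n^{NFM(k)}(1)=L_n^{NFM(k)}$.
\end{lem}

The labels in (\ref{family}) are not mixed. It matters that $\epsilon$ is introduced after label mixing has been removed (see {\bf SM} \ref{ex_order}).

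\subsection{Implicit Regularization of NFM}\label{sec_reg}

Let $G_i$ be the $d_k\times K$ matrix with columns $\nabla f_k^c(z_i)$, and let $h'$ and $h''$ be the gradient and Hessian of $h$. Put
\[
b_i:=G_i(h'(u_i)-y_i),\qquad A_i:=G_ih''(u_i)G_i^T,\qquad B_i:=\sum_{c=1}^K(h'(u_i)-y_i)^c\,\nabla^2f_k^c(z_i).
\]
The three sources of perturbation have the second-moment matrices
\begin{gather*}
\Gamma_i^{mix}:=\EE[t^2]\,\EE[(z_J-z_i)(z_J-z_i)^T],\\
\Gamma_i^{add}:=\EE[\xi^{add}(\xi^{add})^T],\qquad
\Gamma_i^{mult}:=\EE[\xi^{mult}(\xi^{mult})^T]\odot z_iz_i^T.
\end{gather*}
The seven regularizers are
\[
R_1:=\tau\,\EE[b_I^T(z_J-z_I)],\qquad R_2^\bullet:=\tfrac12\EE\langle A_I,\Gamma_I^\bullet\rangle,\qquad R_3^\bullet:=\tfrac12\EE\langle B_I,\Gamma_I^\bullet\rangle,
\]
for $\bullet\in\{mix,add,mult\}$. For $s=2,3$, let $\tilde R_s:=R_s^{mix}+\sigma_{add}^2R_s^{add}+\sigma_{mult}^2R_s^{mult}$. When $K=1$, these are the formulas of \cite{nfm}, where $R_s^{mix}$ is written $R_s^{(k)}$.

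Finally, set the cap $M:=1+\max_i l(u_i,y_i)$, and define the \emph{tail term}
\[
T(\epsilon):=\EE\,(\ell_I(Z_\epsilon)-M)_+\in[0,\infty].
\]

\begin{thm}\label{thm1}
Let $k\in\mathcal S$. Suppose that, for every $i$, $f_k$ is twice differentiable at $z_i$ and $h$ is twice differentiable at $u_i$. Then
\begin{equation}\label{expansion}
L_n^{NFM(k)}(\epsilon)=L_n^{std}+\epsilon R_1+\epsilon^2\tilde R_2+\epsilon^2\tilde R_3+T(\epsilon)+o(\epsilon^2).
\end{equation}
Moreover, $T(\epsilon)=o(\epsilon^2)$ in each of the following cases:
\begin{itemize}
\item[(a)] the noise is bounded;
\item[(b)] for some $p\ge2$, the noise has finite $p$th moments and $\ell_i(z)\le C(1+\|z\|^p)$ for all $i$ and $z$.
\end{itemize}
\end{thm}

Theorem 1 of \cite{nfm} asserts (\ref{expansion}) without $T(\epsilon)$. By (\ref{expansion}), that assertion is true if and only if $T(\epsilon)=o(\epsilon^2)$, so Theorem \ref{thm1} proves it in every case in which it holds. It can fail for a smooth network with Gaussian noise (see {\bf SM} \ref{ex_tail}), because a remainder that vanishes pointwise need not vanish in expectation.

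The failure does not affect the usual models. Case (b) with $p=2$ covers Lipschitz networks with the cross-entropy loss, under no further assumption on the noise. With Gaussian noise, it covers every loss $\ell_i$ of polynomial growth.

\subsection{Robustness of NFM}\label{sec_rob}

Now let $K=1$, $y_i\in\{0,1\}$ and $h(u)=\log(1+e^u)$, and write $a_i:=\nabla f_k(z_i)$. Define
\begin{align*}
\epsilon_i^{mix}&:=\epsilon\tau\,\EE_k\left[|\cos(a_i,z_i)|\,c_x^{(k)}\sqrt{d_k}\,\frac{\|a_i\|}{\|\nabla f(x_i)\|}\right],\qquad\quad
\rho_i:=\frac{\epsilon\tau|u_i|}{\|\nabla f(x_i)\|},\\
L_n^{reg}&:=\frac{\epsilon^2}{2n}\sum_{i=1}^nh''(u_i)\,\EE_k\Big[\tau^2\,\EE(a_i^Tz_J)^2+\EE\big(a_i^TN(z_i)\big)^2\Big],
\end{align*}
where the $c_x^{(k)}\ge0$ are constants and the cosine is $0$ if one of its arguments vanishes.

The quantities $\epsilon_i^{mix}$ and $L_n^{reg}$ are those of \cite{nfm}. There, the last term is split into its additive and multiplicative parts, and each $(a^Tv)^2$ is written as $\|a\|^2\|v\|^2\cos(a,v)^2$. The layer index in $L_n^{reg}$ is left free in \cite{nfm}, but the proof there averages over it, as we do.

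\begin{thm}\label{thm2}
Suppose that, for all $i\in[n]$ and $k\in\mathcal S$:
\begin{itemize}
\item[(i)] $(2y_i-1)u_i\ge0$;
\item[(ii)] $f_k$ is twice differentiable at $z_i$, with $a_i^Tz_i=u_i$ and $\nabla^2f_k(z_i)=0$;
\item[(iii)] $\EE z_J=0$ and $\|z_i\|\ge c_x^{(k)}\sqrt{d_k}$;
\item[(iv)] $f$ is twice differentiable at $x_i$, with $\nabla f(x_i)\ne0$ and $\nabla^2f(x_i)=0$.
\end{itemize}
Then $\epsilon_i^{mix}\le\rho_i$, and
\begin{equation}\label{adv}
L_n^{NFM}(\epsilon)\ge\frac1n\sum_{i=1}^n\max_{\|\delta\|\le\rho_i}l(f(x_i+\delta),y_i)+L_n^{reg}+o(\epsilon^2).
\end{equation}
In particular, (\ref{adv}) holds with $\epsilon_i^{mix}$ in place of $\rho_i$.
\end{thm}

The last assertion is Theorem 2 of \cite{nfm}. It needs no growth condition, since $T(\epsilon)\ge0$. The hypotheses are those stated in \cite{nfm}, apart from the second-order condition on $f$ in (iv). If $0\in\mathcal S$, that condition is part of (ii). If $0\notin\mathcal S$, the original proof uses it without stating it, and the bound is false without it (see {\bf SM} \ref{ex_curv}).

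The mechanism is as follows. Mixing with centered features multiplies the linearized logit by $1-\epsilon\tau$ on average. The worst attack of radius $\rho_i$ multiplies the logit by the same factor. The fluctuation of the mixed logit about its mean supplies $L_n^{reg}$.

\section{Conclusion}

The regularizers of NFM are determined by the first two moments of the perturbed feature, and its adversarial bound is a statement about margins. Both results concern the limit $\epsilon\downarrow0$. Estimating the error at $\epsilon=1$, where training takes place, would require information about the network between the training points.

\appendix
\begin{center}
{\Large\bf Supplementary Material (SM)}
\end{center}

\noindent{\bf Organizational Details.} Section \ref{sm_a} proves Lemma \ref{lem1}, and Section \ref{sm_b} proves the two theorems. Section \ref{sm_c} contains three counterexamples, which the proofs do not use.

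\section{NFM Without Label Mixing}\label{sm_a}

\begin{proof}[Proof of Lemma \ref{lem1}]
Let $\pi$ be the density of $Beta(\alpha,\beta)$. Put $F_{ij}(\lambda):=\EE\,\ell_i(m+N(m))\ge0$, where $m=\lambda z_i+(1-\lambda)z_j$ and only the noise is random. The loss is affine in the label, and $m$ is unchanged under $(i,j,\lambda)\mapsto(j,i,1-\lambda)$. Hence
\begin{align*}
L_n^{NFM(k)}&=\frac1{n^2}\sum_{i,j}\int_0^1\big[\lambda F_{ij}(\lambda)+(1-\lambda)F_{ji}(1-\lambda)\big]\pi(\lambda)\,d\lambda\\
&=\frac1{n^2}\sum_{i,j}\int_0^1F_{ij}(\lambda)\,\big[\lambda\pi(\lambda)+\lambda\pi(1-\lambda)\big]\,d\lambda.
\end{align*}
The two terms in the last bracket are $\frac{\alpha}{\alpha+\beta}$ times the density of $Beta(\alpha+1,\beta)$ and $\frac{\beta}{\alpha+\beta}$ times the density of $Beta(\beta+1,\alpha)$. Their sum is the density of $\tilde{\mathcal D}_\lambda$.
\end{proof}

\section{Proofs of the Main Results}\label{sm_b}

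\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}
By the chain rule, $\ell_i$ has gradient $b_i$ and Hessian $H_i:=A_i+B_i$ at $z_i$. Let $q_i$ be its second-order Taylor polynomial there, and put $e_i:=\min\{\ell_i,M\}-q_i$. Then
\[
L_n^{NFM(k)}(\epsilon)=\EE\,q_I(Z_\epsilon)+\EE\,e_I(Z_\epsilon)+T(\epsilon).
\]

\emph{The quadratic term.} If $q$ is a quadratic function with Hessian $H$, and $\zeta$ is a centered random vector, then $\EE\,q(m+\zeta)=q(m)+\frac12\langle H,\EE\zeta\zeta^T\rangle$. Apply this conditionally on $(I,J,t)$, with $\zeta=\epsilon N(m_\epsilon)$. Writing $\Sigma(z):=\EE[N(z)N(z)^T]$, we get
\[
\EE\,q_I(Z_\epsilon)=\EE\,q_I(m_\epsilon)+\tfrac{\epsilon^2}{2}\,\EE\langle H_I,\Sigma(m_\epsilon)\rangle.
\]
Since $m_\epsilon-z_I=\epsilon t(z_J-z_I)$, the first term on the right equals $L_n^{std}+\epsilon R_1+\epsilon^2(R_2^{mix}+R_3^{mix})$. Since $\Sigma$ is a polynomial and the two noises are independent and centered,
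\[
\Sigma(m_\epsilon)=\Sigma(z_I)+O(\epsilon)=\sigma_{add}^2\Gamma_I^{add}+\sigma_{mult}^2\Gamma_I^{mult}+O(\epsilon),
\]
uniformly in $(I,J,t)$. Thus $\EE\,q_I(Z_\epsilon)=L_n^{std}+\epsilon R_1+\epsilon^2(\tilde R_2+\tilde R_3)+O(\epsilon^3)$.

\emph{The remainder.} Let $D:=\max_i\|z_i\|$. As $m_\epsilon$ lies between $z_I$ and $z_J$,
\[
\|Z_\epsilon-z_I\|\le\epsilon W,\qquad W:=2D+\sigma_{add}\|\xi^{add}\|+\sigma_{mult}D\|\xi^{mult}\|,\qquad \EE W^2<\infty.
\]
By continuity, there is an $\eta>0$ such that $\ell_i(z)<M$ whenever $\|z-z_i\|\le\eta$. So Taylor's theorem gives $e_i(z)=o(\|z-z_i\|^2)$ as $z\to z_i$. Since $\min\{\ell_i,M\}$ is bounded and $q_i$ is quadratic, it follows that $|e_i(z)|\le C_1\|z-z_i\|^2$ for all $z$. Therefore $\epsilon^{-2}e_I(Z_\epsilon)$ tends to $0$ pointwise and is bounded in absolute value by $C_1W^2$. Dominated convergence gives $\EE\,e_I(Z_\epsilon)=o(\epsilon^2)$, which proves (\ref{expansion}).

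\emph{The tail.} The integrand of $T(\epsilon)$ vanishes unless $W>\eta/\epsilon$. In case (a), this gives $T(\epsilon)=0$ for small $\epsilon$. In case (b), $\ell_i(z)\le C_2\|z-z_i\|^p$ for $\|z-z_i\|>\eta$. Hence $T(\epsilon)\le C_2\epsilon^p\,\EE[W^p\,\mathbf 1_{\{W>\eta/\epsilon\}}]=o(\epsilon^2)$.
\end{proof}

\begin{rmk}
The remainder in \cite{nfm} can also be read as $\epsilon^2$ times the expectation of a random quantity that tends to zero pointwise. This weaker statement needs no condition on $T$. It follows from the computation of the quadratic term, because $\epsilon^{-2}(\ell_I-q_I)(Z_\epsilon)\to0$ pointwise.
\end{rmk}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
Write $l_i(u):=l(u,y_i)$. We compare both sides of (\ref{adv}) with $l_i((1-\epsilon\tau)u_i)$.

\emph{Mixing.} By (ii), $b_i=l_i'(u_i)a_i$, $A_i=h''(u_i)a_ia_i^T$ and $B_i=0$. By (ii), (iii) and $\EE t^2\ge\tau^2$,
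\[
\EE\,a_i^T(z_J-z_i)=-u_i,\qquad a_i^T\Gamma_i^{mix}a_i\ge\tau^2u_i^2+\tau^2\,\EE(a_i^Tz_J)^2.
\]
Insert these into (\ref{expansion}), drop $T(\epsilon)\ge0$, and average over $k$. Since $l_i''=h''\ge0$, we obtain
\begin{align*}
L_n^{NFM}(\epsilon)&\ge\frac1n\sum_{i=1}^n\Big[l_i(u_i)-\epsilon\tau u_i\,l_i'(u_i)+\tfrac12(\epsilon\tau u_i)^2l_i''(u_i)\Big]+L_n^{reg}+o(\epsilon^2)\\
&=\frac1n\sum_{i=1}^nl_i\big((1-\epsilon\tau)u_i\big)+L_n^{reg}+o(\epsilon^2).
\end{align*}

\emph{Attacking.} By (iv), uniformly over $\|\delta\|\le\rho_i$,
\[
|f(x_i+\delta)-u_i|\le\rho_i\|\nabla f(x_i)\|+o(\epsilon^2)=\epsilon\tau|u_i|+o(\epsilon^2).
\]
The loss $l_i(u)=\log(1+e^{-(2y_i-1)u})$ is a decreasing, $1$-Lipschitz function of the margin $(2y_i-1)u$. By (i), the margin of $u_i$ is $|u_i|$. So the attack leaves a margin of at least $(1-\epsilon\tau)|u_i|+o(\epsilon^2)$, and
\[
\max_{\|\delta\|\le\rho_i}l_i(f(x_i+\delta))\le l_i\big((1-\epsilon\tau)u_i\big)+o(\epsilon^2).
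\]
This proves (\ref{adv}). Finally, at every layer, $|\cos(a_i,z_i)|\,c_x^{(k)}\sqrt{d_k}\,\|a_i\|\le|a_i^Tz_i|=|u_i|$. Hence $\epsilon_i^{mix}\le\rho_i$.
\end{proof}

\section{Counterexamples}\label{sm_c}

\subsection{The Tail Term Cannot Be Omitted}\label{ex_tail}

Take $n=d=K=1$, $\mathcal S=\{0\}$, $x_1=y_1=0$, the logistic loss, and $f(x)=\exp(x^4)$. Let $\sigma_{add}=1$ and $\sigma_{mult}=0$, with standard Gaussian noise. All functions are smooth and all regularizers are finite. However, $\ell_1\ge f$, so
\[
L_n^{NFM}(\epsilon)\ge\EE\exp\big((\epsilon\xi^{add})^4\big)=\infty\qquad\text{for every }\epsilon>0.
\]

\subsection{The Input Hessian Cannot Be Ignored}\label{ex_curv}

Take the data $(1,1)$ and $(-1,0)$, the logistic loss, no noise, and $\mathcal S=\{1\}$. Let $f_1(z)=z$ and $g_1(x)=x-\kappa x(x^2-1)^2$, with $\kappa>0$. Every hypothesis of Theorem \ref{thm2} other than $\nabla^2f(x_i)=0$ holds with $c_x^{(1)}=1$, and $\epsilon_i^{mix}=\epsilon\tau$.

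Put $\psi(v):=\log(1+e^{-v})$. The features are $\pm1$ for every $\kappa$, so Theorem \ref{thm1}(a) gives
\[
L_n^{NFM}(\epsilon)-L_n^{reg}=\psi(1-\epsilon\tau)+C\epsilon^2+o(\epsilon^2),
\]
with $C$ independent of $\kappa$. On the other hand, $f$ is odd and $f(1-s)=1-s-4\kappa s^2+O(s^3)$ as $s\to0$. Moving each input by $\epsilon\tau$ toward $0$ shows that the adversarial loss is at least
\[
\psi(1-\epsilon\tau)+\frac{4\kappa\tau^2}{1+e}\,\epsilon^2+O(\epsilon^3).
\]
The bound therefore fails for large $\kappa$.

\subsection{The Order of Rescaling Matters}\label{ex_order}

Take the data $(0,0)$ and $(1,1)$, no noise, $\mathcal S=\{0\}$, $f(x)=x$ and $h(u)=(1+u^2)/2$. Then $b_i=0$, so $R_1=0$. Suppose that $1-\lambda$ is replaced by $s=\epsilon(1-\lambda)$ in both the feature and the label, with $\lambda\sim Beta(\alpha,\beta)$. The mixed input and the mixed label then have a common value $m$, and the loss is $(1-m^2)/2$. Averaging over the four pairs gives $\frac14+\frac14\EE[s(1-s)]$, whose term of order $\epsilon$ is not zero. So the expansion is false for this rescaling, and it must be understood for the family (\ref{family}), as in the proof in \cite{nfm}.

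\end{document}
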